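# The Equivalence Query Hierarchies for Unspecified Attribute Values Are Strict Exactly up to Level $n-2$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies exact learning of Boolean concepts over $n$ attributes from equivalence queries whose counterexamples may leave up to $r$ attribute values unspecified. The query type is called $\text{UAV-EQ}_r$ if hypotheses must belong to the concept class, and $\text{UAV-ARB-EQ}_r$ if they are arbitrary. Birkendorf, Klasner, Kuhlmann and Simon proved that, in both hierarchies, level $r-1$ is strictly stronger than level $r$ for each constant $r$. They left general functions $r(n)$ open.

We settle the general case. For all $1\le r\le n-2$, we construct a class that is learnable in polynomial time with $m$ queries of type $\text{UAV-EQ}_{r-1}$ but requires $2^m-1$ queries of type $\text{UAV-ARB-EQ}_r$, where $\lfloor n/4\rfloor\le m<n$. The earlier lower bound was about $2^{n/r}$. Our range of $r$ is optimal, because we also prove that the levels $n-2$, $n-1$ and $n$ are polynomially equivalent for every hypothesis class. Our gap is optimal up to a polynomial factor, because $q$ queries at level $r-1$ can always be replaced by $O(nq^22^q)$ queries at level $r$. These results determine the relation between any two query types of the two hierarchies, for arbitrary level functions.

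## 1 Introduction

In the *UAV learning model* of Goldman, Kwek and Scott [6], an instance may have unspecified attribute values (UAVs). Let $\mathcal B_n$ be the set of Boolean functions on $\{0,1\}^n$. We identify a UAV instance $a\in\{0,1,*\}^n$ with the subcube of its completions, so that its *dimension* is its number of UAVs. For $f\in\mathcal B_n$, we put $f(a)=b$ if $f$ has the constant value $b$ on $a$, and $f(a)=*$ if $f$ is not constant on $a$. An *example* is a pair $(a,l)$ with $l\in\{0,1,*\}$. It is *correct* for $f$ if $f(a)=l$, and it *refutes* $f$ otherwise.

As in Angluin's exact learning model [1], a learner must identify an unknown target $f$ from a known nonempty class $\mathcal C\subseteq\mathcal B_n$. In an equivalence query *at level* $r$, it submits a hypothesis $h$. The answer is YES if $h=f$. Otherwise an adversary selects a *counterexample*: an example of dimension at most $r$ that is correct for $f$ and refutes $h$. The query has type $\text{UAV-EQ}_r$ if $h\in\mathcal C$ is required, and type $\text{UAV-ARB-EQ}_r$ if every $h\in\mathcal B_n$ is allowed.

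For $\mathcal C\subseteq\mathcal H\subseteq\mathcal B_n$, let $Q_r(\mathcal C,\mathcal H)$ be the least worst-case number of level-$r$ queries with which a deterministic learner identifies the target, using hypotheses from $\mathcal H$. The final output is not counted as a query. This number is nondecreasing in $r$. It is at most $3^n$, since a learner that always submits a concept consistent with all previous answers never sees the same instance twice.

A class $(\mathcal C_n)_{n\ge1}$ is *learnable* with a query type if polynomially many queries suffice. We write $\mathcal Q\preceq\mathcal Q'$ if every class learnable with $\mathcal Q$ is learnable with $\mathcal Q'$. The associated strict order and equivalence are denoted by $\prec$ and $\sim$. As in [4], these notions are information-theoretic.

Goldman et al. separated level $0$ from level $n$. Birkendorf, Klasner, Kuhlmann and Simon [4, Theorem 4.1] separated consecutive levels. For each $r\ge1$, they gave a class that is efficiently learnable with $m$ queries of type $\text{UAV-EQ}_{r-1}$ and needs $2^m-1$ queries of type $\text{UAV-ARB-EQ}_r$. This class has $n=rm+1$ attributes ($n=m$ if $r=1$). Its lower bound is therefore exponential in $n$ only for bounded $r$, and it is merely polynomial once $r=\Omega(n/\log n)$. They concluded that both hierarchies are strict at constant levels, showed that levels $n-1$ and $n$ coincide [4, Lemma 4.3], and left general functions $r(n)$ open.

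Later work on the model by Bshouty and Wilson [5] and by Balcázar, Castro and Guijarro [3] concerns UAV membership queries and classes such as decision trees and DNF. To our knowledge, the theorem of [4] has remained the best separation of consecutive levels.

The present paper determines where this separation holds and how large it can be. Section 2 collects three general lemmas. In Section 3, we prove the separation "$m$ versus $2^m-1$" for all $1\le r\le n-2$, with

$$m=\max\{\,n-r,\ \lfloor (r-1)/3\rfloor\,\}\ \ge\ \lfloor n/4\rfloor .$$

The term $n-r$ comes from a more economical embedding of the class of [4]. The second term, which keeps the bound exponential up to $r=n-2$, requires a new construction. In Section 4, we prove two upper bounds for all $\mathcal C\subseteq\mathcal H$:

$$
\begin{aligned}
Q_n(\mathcal C,\mathcal H)&=O(nq^2+n^3q), &&\text{where } q=Q_{n-2}(\mathcal C,\mathcal H),\\
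Q_r(\mathcal C,\mathcal H)&=O(nq^22^q), &&\text{where } q=Q_{r-1}(\mathcal C,\mathcal H).
\end{aligned}
$$

The first shows that the range of $r$ cannot be extended. The second shows that the base $2$ cannot be increased. Section 5 derives the complete order of the two hierarchies, and Section 6 lists open problems.

## 2 General lower bounds and auxiliary results

We call $\mathcal C\subseteq\mathcal B_n$ *$(r,N)$-hard* if it contains $N$ distinct concepts with the following property: every $h\in\mathcal B_n$ is refuted by an example of dimension at most $r$ that is correct for all but at most one of these concepts. The first lemma is the usual adversary argument (see Angluin [1, 2]).

**Lemma 2.1** *If $\mathcal C$ is $(r,N)$-hard, then $Q_r(\mathcal C,\mathcal B_n)\ge N-1$. Moreover, a randomized learner that asks at most $t$ queries of type $\text{UAV-ARB-EQ}_r$ has worst-case success probability at most $(t+1)/N$.*

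**Proof** For each $h$, fix an example $e(h)$ as in the definition. Let the oracle answer $e(h)$ whenever this example is correct for the target, and give some fixed legal answer otherwise.

Take a deterministic learner with at most $t$ queries, and consider the interaction in which each hypothesis $h$ is answered by $e(h)$. All but at most $t$ of the $N$ concepts produce this interaction, and its output is right for at most one of them. The learner therefore succeeds on at most $t+1$ of the $N$ concepts. This proves the first claim. Averaging over the random bits gives the second. •

The next lemma adds attributes without changing the level. For $f\in\mathcal B_{n_0}$ and $n\ge n_0$, put $f^\oplus(x,z)=f(x)\oplus z_1\oplus\dots\oplus z_{n-n_0}$. Let $\mathcal C^\oplus=\{f^\oplus\mid f\in\mathcal C\}$.

**Lemma 2.2** *If $\mathcal C$ is $(r,N)$-hard, then so is $\mathcal C^\oplus$. A $\text{UAV-EQ}_s$ learner for $\mathcal C$ yields one for $\mathcal C^\oplus$ with the same number of queries and polynomial overhead.*

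**Proof** Given $h\in\mathcal B_n$, take the example that hardness of $\mathcal C$ provides for $h(\cdot,0\ldots0)$, and append zeros to its instance. This proves the first claim.

For the second, submit $h^\oplus$ in place of $h$. A counterexample must specify all of $z$, since otherwise both $h^\oplus$ and $f^\oplus$ label it $*$. Delete $z$, and exchange the labels $0$ and $1$ if $z$ has odd weight. The result is a counterexample to $h$. •

For a subcube $a$ of dimension at least $2$, let $F(a)$ consist of the four subcubes obtained by setting one of the first two unspecified attributes to $0$ or to $1$. These four subcubes also occur in the proof of [4, Lemma 4.3].

**Lemma 2.3** *If $f(a)=*$, then $f(c)=*$ for at least two members $c$ of $F(a)$.*

**Proof** Each of the two attributes splits $a$ into two halves. If both splits have a half with label $*$, we are done. Otherwise $f$ is constant on both halves of one split, necessarily with different values. Then both halves of the other split have label $*$. •

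## 3 Hierarchy results

**Theorem 3.1** *Let $1\le r\le n-2$ and $m=\max\{n-r,\lfloor(r-1)/3\rfloor\}$. Then $m\ge\lfloor n/4\rfloor$, and there is a class $\mathcal C_{n,r}\subseteq\mathcal B_n$ with the following properties:*

1. *$\mathcal C_{n,r}$ is learnable with at most $m$ queries of type $\text{UAV-EQ}_{r-1}$. The running time is bounded by a polynomial in $n$ that does not depend on $r$.*
2. *$\mathcal C_{n,r}$ is $(r,2^m)$-hard. Hence it requires at least $2^m-1$ queries of type $\text{UAV-ARB-EQ}_r$, regardless of running time. A randomized learner with $t$ such queries has worst-case success probability at most $(t+1)2^{-m}$.*

The proof uses one construction for each term of the maximum.

### 3.1 The lower levels

The first construction keeps the threshold concepts and the binary search of [4, Theorem 4.1]. The proof in [4] repeats the whole instance $r$ times. We show that it suffices to repeat a single parity bit.

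**Lemma 3.2** *For all $m,r\ge1$, there is an $(r,2^m)$-hard class over $m+r$ attributes that is learnable in polynomial time with at most $m$ queries of type $\text{UAV-EQ}_{r-1}$.*

**Proof** Let $N=2^m$, and let $x_0,\dots,x_{N-1}$ be the reflected Gray code on $\{0,1\}^m$. Consecutive words differ in one bit, and the binary digits of $j$, starting with the most significant one, are the prefix parities of $x_j$. Put $\pi_j=j\bmod2$. Writing $\pi^{r-1}$ for $r-1$ copies of the bit $\pi$, define

$$L_j=(x_j,\ \pi_j^{\,r-1},\ 1-\pi_j),\qquad R_j=(x_j,\ \pi_j^{\,r-1},\ \pi_j).$$

We call these the *marked points of index $j$*. The class consists of $f_0,\dots,f_{N-1}$, where the set of positive points of $f_k$ is

$$\{L_j\mid j<k\}\cup\{R_j\mid j\ge k\}.$$

*The learner.* Let $f_k$ be the target. We show that a counterexample $(a,l)$ to $f_i$ of dimension at most $r-1$ reveals whether $k<i$ or $k>i$. Binary search then finds $k$ with at most $m$ queries.

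Call $j$ *critical* if $\min\{i,k\}\le j<\max\{i,k\}$. The functions $f_i$ and $f_k$ differ exactly on the marked points of critical index. A critical index is smaller than $i$ if and only if $k<i$.

If $l\in\{0,1\}$, choose $x\in a$ with $f_i(x)\ne l$. This point is marked and has a critical index, which decides the comparison.

If $l=*$, then $f_i$ is constant on $a$, and $a$ contains a marked point of critical index. We claim that $a$ cannot contain both a point $R_j$ and a point $L_{j'}$. If $\pi_j\ne\pi_{j'}$, these points differ in at least one of the first $m$ attributes and in all of the next $r-1$. Their distance then exceeds the dimension of $a$. If $\pi_j=\pi_{j'}$, they differ in the last attribute. Then $a$ contains both $R_j$ and $L_j$, which $f_i$ labels differently. This proves the claim.

Thus the marked points in $a$ are all of one kind, and $f_i$ gives them all the same label. Their indices are therefore all smaller than $i$ or all at least $i$. Since one of them is critical, any marked point of $a$ decides the comparison.

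The required points can be found in polynomial time. Indeed, a constant-width branching program that reads a point once from left to right can decide whether it is marked, of which kind it is, and whether its index is smaller than $i$. It stores the current prefix parity, the state of the comparison with $i$, and an error flag. Finding a point of $a$ with a prescribed outcome is a reachability problem in this program.

*Hardness.* Given an arbitrary hypothesis $h$, use the first case that applies.

**Case 1:** $h(x)=1$ for an unmarked point $x$. The example $(x,0)$ is correct for all concepts.

**Case 2:** $h(L_j)=h(R_j)$ for some $j$. The edge $\{L_j,R_j\}$ with label $*$ is correct for all concepts.

**Case 3:** $h(R_{N-1})=0$. The example $(R_{N-1},1)$ is correct for all concepts.

**Case 4:** $h(R_0)=1$. The example $(R_0,0)$ is correct for all concepts except $f_0$.

**Case 5:** None of the above holds. Let $j\ge1$ be minimal with $h(R_j)=1$. Then $h(R_{j-1})=h(L_j)=0$. These two points agree in the last attribute and span a subcube $c$ of dimension exactly $r$. It contains no other marked point, so $h(c)=0$. For $k\ne j$, exactly one of the two points is positive for $f_k$. Hence $(c,*)$ is correct for all concepts except $f_j$.

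In each case the example refutes $h$ and has dimension at most $r$. •

### 3.2 The upper levels

Lemma 3.2 gives no separation when $n-r=O(\log n)$. We now treat the extreme case $r=n-2$, where only $O(n^2)$ subcubes of dimension $r$ exist.

The idea is to let each of $m$ such subcubes force a choice between two antipodal points, which we call sources. Edges with label $*$ copy the values of the sources to exponentially many smaller subcubes, and these rule out the $2^m$ combinations of choices one at a time. At level $n-3$, no counterexample can contain both sources of a pair, so the learner can leave each choice open until it is revealed.

**Lemma 3.3** *Let $m\ge3$ and $n\ge3m+3$. There is an $(n-2,2^m)$-hard class over $n$ attributes that is learnable in polynomial time with at most $m$ queries of type $\text{UAV-EQ}_{n-3}$.*

**Proof** Let $d$ be the even number in $\{m+2,m+3\}$. Write points as $(w,y)$ with $w\in\{0,1\}^{n-d}$ and $y\in\{0,1\}^d$. Divide the first $2m$ bits of $w$ into $m$ *blocks* of two bits. Call $y$ a *test word* if it has even weight and differs from $0^d$ and $1^d$. We write $\bar b=1-b$.

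*The class.* Let $I=\{1,\dots,m\}\times\{0,1\}$. For $\alpha=(i,b)\in I$, define the following objects.

- The *source* $s_\alpha$ is the point whose block $i$ reads $10$ and whose other $n-2$ bits all equal $b$.
- The *wire* $W_\alpha$ is the subcube of all $(w,y)$ such that block $i$ reads $\bar b\bar b$, all other bits of $w$ equal $b$, and $y_i=b$.
- $D_\alpha=W_\alpha\cup\{s_\alpha\}$.

The source $s_\alpha$ is adjacent to the point of $W_\alpha$ with $y=b^d$. Thus $D_\alpha$ induces a connected subgraph of the cube. We shall use the following fact.

$(\dagger)$ *If $x\in W_\alpha$, $x'\in D_{\alpha'}$ and $\alpha\ne\alpha'$, then in some block one of $x,x'$ reads $00$ and the other reads $11$.*

To see this, let $\alpha=(i,b)$ and $\alpha'=(j,b')$. If $b=b'$, then $i\ne j$, and block $i$ works. If $b\ne b'$, any block other than $i$ and $j$ works. The sources are distinct, so $(\dagger)$ also shows that the sets $D_\alpha$ are pairwise disjoint.

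Points outside all $D_\alpha$ are called *background points*. For $Z\subseteq I$, define $f_Z$ as follows.

- A background point $(w,y)$ has value $0$ if some block reads $10$ or if $y$ is a test word. All other background points have value $1$.
- A point $x\in D_\alpha$ has value $\operatorname{dist}(x,s_\alpha)\bmod2$ if $\alpha\notin Z$, and the opposite value if $\alpha\in Z$. Here $\operatorname{dist}$ is the Hamming distance.

In particular, if $\alpha\notin Z$, then $f_Z(s_\alpha)=0$, and a point $(w,y)\in W_\alpha$ has value $1$ exactly when $y$ has even weight. This uses that $d$ is even.

The class consists of all $f_Z$ such that $Z$ contains at most one of $(i,0),(i,1)$ for each $i$.

**Claim.** *If $f_Z$ is constant on a subcube $a$ of dimension at most $n-3$, then $a$ meets at most one of the sets $D_\alpha$ with $\alpha\notin Z$.*

Suppose that $a$ contains $x\in D_\alpha$ and $x'\in D_{\alpha'}$, where $\alpha=(i,b)$ and $\alpha'=(j,b')$ are distinct and not in $Z$.

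First assume that one of the two points, say $x=(w,y)$, lies on its wire. By $(\dagger)$, both bits of some block $\ell$ are unspecified in $a$.

- If $y$ has odd weight, then $f_Z(x)=0$. Change block $\ell$ of $x$ to $01$. The new point lies in $a$. It is a background point, because no source or wire point has a block $01$. None of its blocks reads $10$, and $y$ is not a test word, so its value is $1$.
- If $y$ has even weight, then $f_Z(x)=1$. Change block $\ell$ of $x$ to $10$. The new point lies in $a$ and on no wire. If it is a background point, its value is $0$. If it is a source, all its blocks other than $\ell$ are equal. Since $m\ge3$, this forces $\ell=i$, and the source is $s_\alpha$. Again its value is $0$.

Both alternatives contradict the constancy of $f_Z$ on $a$. It remains to consider $x=s_\alpha$ and $x'=s_{\alpha'}$, which both have value $0$.

- If $i=j$, they have distance $n-2$, which exceeds the dimension of $a$.
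- If $i\ne j$ and $b=b'$, then $a$ contains $b^n$, a background point of value $1$.
- If $i\ne j$ and $b\ne b'$, replace block $i$ of $x$ by block $i$ of $x'$. This gives a point of $a\cap W_\alpha$ with $y=b^d$, whose value is $1$.

The claim follows.

*The learner.* Let $f_{Z^*}$ be the target. The learner maintains a set $Z\subseteq Z^*$, initially empty, and submits $f_Z$. This hypothesis belongs to the class. It differs from the target exactly on the sets $D_\alpha$ with $\alpha\in Z^*\setminus Z$. Let $(a,l)$ be the counterexample.

If $l\in\{0,1\}$, then $f_Z$ takes the value $1-l$ somewhere on $a$, and it errs at every such point. The learner chooses an $\alpha$ for which this value occurs on $a\cap D_\alpha$. Then $\alpha\in Z^*\setminus Z$.

If $l=*$, then $f_Z$ is constant on $a$, and $a$ meets some $D_\alpha$ with $\alpha\in Z^*\setminus Z$. By the claim, this is the only $\alpha\notin Z$ with $a\cap D_\alpha\ne\emptyset$, so the learner can identify it.

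In both cases, the learner adds $\alpha$ to $Z$. It stops when it receives YES or when $|Z|=m$. Since $|Z^*|\le m$, it identifies the target with at most $m$ queries. Each set $a\cap D_\alpha$ consists of at most one subcube and one further point, and $f_Z$ is a parity function or its negation there. Hence all steps take polynomial time.

*Hardness.* For $\sigma\in\{0,1\}^m$, let $f_\sigma$ denote $f_Z$ with $Z=\{(i,\sigma_i)\mid1\le i\le m\}$. We use these $2^m$ concepts. Given $h\in\mathcal B_n$, take the first case that applies.

**Case 1:** $h$ differs from the prescribed value at a background point. That point with its prescribed value is correct for all concepts.

**Case 2:** $h$ is constant on an edge inside some $D_\alpha$. That edge with label $*$ is correct for all concepts.

If neither case applies, then $h=f_Z$ for some $Z\subseteq I$, because each $D_\alpha$ is connected.

**Case 3:** For some $i$, neither $(i,0)$ nor $(i,1)$ lies in $Z$. Let $a$ be the $(n-2)$-dimensional subcube on which block $i$ reads $10$. It consists of $s_{(i,0)}$, $s_{(i,1)}$ and background points of value $0$. Thus $h(a)=0$. Every $f_\sigma$ labels the two sources differently, so $(a,*)$ is correct for every $f_\sigma$.

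**Case 4:** There is a $\tau\in\{0,1\}^m$ with $(i,\tau_i)\in Z$ for all $i$. Since $d\ge m+2$, the word $\tau$ has at least two extensions of even weight in $\{0,1\}^d$, and at most one of them is constant. Let $y$ be a test word that extends $\tau$, and put $a=(*^{n-d},y)$.

This subcube contains no source. It contains one point from each wire $W_{(i,\tau_i)}$, and all its other points are background points of value $0$. Under $h$, the $m$ wire points have value $0$ as well, so $h(a)=0$. If $\sigma_i\ne\tau_i$, then $f_\sigma$ has value $1$ on the $i$-th wire point. Hence $(a,*)$ is correct for every $f_\sigma$ except $f_\tau$.

The cases are exhaustive. In each of them, the example refutes $h$ and has dimension at most $n-2$. •

**Proof of Theorem 3.1** We have $4m\ge(n-r)+3\lfloor(r-1)/3\rfloor\ge n-3$, so $m\ge\lfloor n/4\rfloor$.

If $m=n-r$, apply Lemma 3.2. Otherwise $m=\lfloor(r-1)/3\rfloor>n-r\ge2$, so that $m\ge3$ and $r+2\ge3m+3$. Apply Lemma 3.3 with $r+2$ attributes, and pass to $n$ attributes by Lemma 2.2. In both cases, Lemma 2.1 gives the query lower bounds. •

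## 4 General upper bounds

We now show that Theorem 3.1 is optimal in its range and in its gap. Both proofs supply a learner with answers that may be incorrect for the target, so we first fix a convention.

Let $A$ be a deterministic level-$s$ learner for $\mathcal C$ that asks at most $q$ queries with hypotheses from $\mathcal H$. Let it submit its final output as one more query. In a *run* of $A$, we answer each query with an example of dimension at most $s$ that refutes the hypothesis. The run *halts* as soon as there is no concept in $\mathcal C$ for which all the supplied examples are correct.

**Observation 4.1** *Every run uses only hypotheses from $\mathcal H$ and halts after at most $q+1$ answers.*

**Proof** While all answers are correct for some $f\in\mathcal C$, the run is a legal interaction with target $f$. In such an interaction, $A$ uses hypotheses from $\mathcal H$ and submits $f$ among its first $q+1$ queries. An example that refutes this hypothesis is not correct for $f$. •

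### 4.1 The collapse at the top

**Theorem 4.2** *Let $n\ge5$, $\mathcal C\subseteq\mathcal H\subseteq\mathcal B_n$ and $q=Q_{n-2}(\mathcal C,\mathcal H)\ge1$. Then*

$$Q_n(\mathcal C,\mathcal H)=O(nq^2+n^3q).$$

Throughout this subsection, $A$ is a level-$(n-2)$ learner with $q$ queries. Subcubes of dimension $n-1$ and $n-2$ are called *half-cubes* and *quarter-cubes*.

We must replace each half-cube with label $*$ by a quarter-cube with label $*$. Guessing the replacements one by one would cost a factor exponential in the number of half-cubes. We show that a single choice among polynomially many options settles all of them.

The first step extracts small witness sets by running $A$ against a fictitious teacher. This technique is familiar from the work of Hegedűs [7] and of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [8] on certificates.

**Lemma 4.3** *For each quarter-cube $c$ and each $\beta\in\{0,1\}$, there is a set $P(c,\beta)\subseteq c$ of at most $q+1$ points such that every $f\in\mathcal C$ with $f(c)=*$ takes the value $\beta$ on $P(c,\beta)$.*

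**Proof** Consider the following run of $A$. If the hypothesis $h$ is constant on $c$, answer $(c,*)$. Otherwise choose $x\in c$ with $h(x)=\beta$, put $x$ into $P(c,\beta)$, and answer $(x,1-\beta)$.

The run halts after at most $q+1$ answers. Then every $f\in\mathcal C$ is refuted by one of them. If $f(c)=*$, that answer has the form $(x,1-\beta)$, so $f(x)=\beta$. •

A *table* $T$ assigns to each half-cube $a$ a quarter-cube $T(a)\subseteq a$. It *fits* $f$ if $f(a)=*$ implies $f(T(a))=*$ for every half-cube $a$.

**Lemma 4.4** *There is a family of at most $64n(q+1)+4^6\binom n3$ tables that contains a fitting table for every $f\in\mathcal C$.*

**Proof** For a half-cube $g$, let $\bar g$ be the complementary half-cube. The family has two kinds of tables.

A table of the *first kind* is specified by a half-cube $g$, a point $p\in P(c,\beta)$ for some $c\in F(g)$ and $\beta\in\{0,1\}$, and a quarter-cube $c'\in F(\bar g)$. Note that $p\in g$. Put

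$$
T(a)=\begin{cases}
\text{the first member of }F(a)\text{ that contains }p, & \text{if } p\in a;\\
c', & \text{if } a=\bar g;\\
a\cap\bar g, & \text{otherwise.}
\end{cases}
$$

In the last case $a\notin\{g,\bar g\}$, so $a\cap\bar g$ is a quarter-cube. There are at most $2n\cdot4\cdot2\cdot(q+1)\cdot4$ tables of this kind.

A table of the *second kind* is specified by a set $J$ of three attributes and a choice of $T(a)\in F(a)$ for each of the six half-cubes whose specified attribute lies in $J$. For any other half-cube $a$, obtain $T(a)$ by setting the first unspecified attribute outside $J$ to $0$. Such an attribute exists because $n\ge5$. There are at most $4^6\binom n3$ tables of this kind.

Let $f\in\mathcal C$. We may assume that $f$ is not constant, since otherwise every table fits.

**Case 1:** There is a $\beta\in\{0,1\}$ such that no quarter-cube $c$ has $f(c)=\beta$.

Put $S=f^{-1}(\beta)$. Every quarter-cube or half-cube that meets $S$ has label $*$. Among the half-cubes that meet $S$, choose $g$ with $|g\cap S|$ minimal. By Lemmas 2.3 and 4.3, there are $c\in F(g)$ and $p\in P(c,\beta)\cap S$. Choose $c'\in F(\bar g)$ so that $f(c')=*$ if $f(\bar g)=*$. We claim that the resulting table of the first kind fits $f$.

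Let $f(a)=*$. If $p\in a$, then $T(a)$ meets $S$ and so has label $*$. If $a=\bar g$, the choice of $c'$ applies. In the remaining case, suppose that $T(a)=a\cap\bar g$ misses $S$. Then

$$\emptyset\ne a\cap S\subseteq(g\cap S)\setminus\{p\},$$

contrary to the minimality of $g$. Thus $T(a)$ meets $S$ and has label $*$.

**Case 2:** There are quarter-cubes $c_0,c_1$ with $f(c_0)=0$ and $f(c_1)=1$.

They are disjoint, so some attribute is specified in both. Hence all their specified attributes lie in a set $J$ of size three. For the six half-cubes belonging to $J$, use Lemma 2.3 to choose $T(a)\in F(a)$ with label $*$ whenever $f(a)=*$. For every other half-cube $a$, the quarter-cube $T(a)$ leaves all attributes in $J$ unspecified. It therefore meets both $c_0$ and $c_1$ and has label $*$. So this table of the second kind fits $f$. •

**Proof of Theorem 4.2** For each table $T$ from Lemma 4.4 and each $g_0\in F(*^n)$, perform the following run of $A$. Forward each hypothesis $h$ to the level-$n$ oracle, and stop altogether if the answer is YES. Otherwise translate the counterexample $(a,l)$ by the first rule that applies.

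1. If $a$ has dimension at most $n-2$, give $(a,l)$ to $A$.
2. If $l\in\{0,1\}$, choose $x\in a$ with $h(x)\ne l$ and give $(x,l)$.
3. If $a$ is a half-cube, give $(T(a),*)$.
4. If $a=*^n$, give $(T(g_0),*)$.

In rules 3 and 4, $h$ is constant on $a$. Thus every translated example refutes $h$, and each run costs at most $q+1$ queries by Observation 4.1.

Let $f$ be the target. For some pair $(T,g_0)$, the table $T$ fits $f$, and $f(g_0)=*$ unless $f$ is constant. For this pair, all translated examples are correct for $f$. The run therefore cannot halt, and so it must reach the answer YES. The total number of queries is at most

$$4(q+1)\left(64n(q+1)+4^6\tbinom n3\right).\qquad\bullet$$

### 4.2 The cost of one level

**Theorem 4.5** *Let $1\le r\le n$, $\mathcal C\subseteq\mathcal H\subseteq\mathcal B_n$ and $q=Q_{r-1}(\mathcal C,\mathcal H)\ge1$. Then*

$$Q_r(\mathcal C,\mathcal H)\le(q+1)\bigl(2^q\ln|\mathcal C|+1\bigr)=O(nq^22^q).$$

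**Proof** Let $A$ be a level-$(r-1)$ learner with $q$ queries. We perform runs of $A$ repeatedly, forwarding its hypotheses to the level-$r$ oracle, until the answer is YES. At the start of a run, let $U_1$ be the set of concepts consistent with all oracle answers so far.

Suppose that the $t$-th hypothesis $h$ of the run receives the counterexample $(a,l)$. Let $E_t$ be the set of concepts in $U_t$ that it refutes. We give $A$ an example of dimension at most $r-1$ that refutes $h$ and is correct for at least half of $U_t\setminus E_t$. Such an example exists:

- If $a$ has dimension less than $r$, use $(a,l)$.
- If $l\in\{0,1\}$, use $(x,l)$ for a point $x\in a$ with $h(x)\ne l$.
- Otherwise $a$ has dimension $r$, $l=*$, and $h$ has a constant value $\beta$ on $a$. If $r\ge2$, Lemma 2.3 and averaging give a suitable $(c,*)$ with $c\in F(a)$. If $r=1$, one of the two endpoints of $a$, with label $1-\beta$, is suitable.

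Let $U_{t+1}$ consist of the concepts in $U_t\setminus E_t$ for which the chosen example is correct. Then $|U_t|\le|E_t|+2|U_{t+1}|$. If the run halts after $u\le q+1$ answers, then $U_{u+1}=\emptyset$, and therefore

$$|U_1|\le\sum_{t=1}^{u}2^{t-1}|E_t|\le2^q\sum_{t=1}^u|E_t|.$$

The sets $E_t$ are disjoint. Hence the oracle answers of this run eliminate at least a fraction $2^{-q}$ of $U_1$. The target is never eliminated, so at most $2^q\ln|\mathcal C|$ runs can halt without YES. This proves the first bound.

Finally, a query has at most $3^{n+1}$ possible answers, so $|\mathcal C|\le3^{(n+1)q}$. •

Thus a class that is learnable with $m\le n$ queries at level $r-1$ needs only $O(n^32^m)$ queries at level $r$. The bound $2^m-1$ in Theorem 3.1 is optimal up to this polynomial factor.

## 5 Relations between the hierarchies

For a function $r$ with $r(n)\in\{0,\dots,n\}$, put $\hat r(n)=\min\{r(n),n-2\}$.

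**Corollary 5.1** *For any two such functions $r$ and $s$, the following are equivalent:*

1. *$\hat s(n)\le\hat r(n)$ for all but finitely many $n$.*
2. *$\text{UAV-EQ}_r\preceq\text{UAV-EQ}_s$.*
3. *$\text{UAV-ARB-EQ}_r\preceq\text{UAV-ARB-EQ}_s$.*
4. *$\text{UAV-EQ}_r\preceq\text{UAV-ARB-EQ}_s$.*

**Proof** Assume (1). For each large $n$, either $s(n)\le r(n)$ or $r(n)\ge n-2$. In the first case, $Q_s\le Q_r$. In the second, Theorem 4.2 bounds $Q_s\le Q_n$ by a polynomial in $n$ and $Q_{n-2}\le Q_r$. This gives (2) and (3). Each of these implies (4), because allowing arbitrary hypotheses cannot increase the number of queries.

If (1) fails, then $r(n)+1\le\min\{s(n),n-2\}$ for infinitely many $n$. For these $n$, take the class $\mathcal C_{n,r(n)+1}$ of Theorem 3.1. For all other $n$, take a class with one concept. The resulting class is learnable with at most $n$ queries of type $\text{UAV-EQ}_r$. For infinitely many $n$, it requires at least $2^{\lfloor n/4\rfloor}-1$ queries of type $\text{UAV-ARB-EQ}_s$. Hence (4) fails. •

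The remaining comparison is already known. Birkendorf et al. [4, Section 5, Observation 3] showed that $\text{UAV-ARB-EQ}_n\not\preceq\text{UAV-EQ}_0$. By monotonicity, $\text{UAV-ARB-EQ}_r\not\preceq\text{UAV-EQ}_s$ for all $r$ and $s$.

For consecutive levels, Corollary 5.1 takes the following form.

**Corollary 5.2** *Let $1\le r(n)\le n$. Each of the relations*

$$
\begin{aligned}
\text{UAV-EQ}_{r-1}&\not\preceq\text{UAV-ARB-EQ}_r,\\
\text{UAV-EQ}_r&\prec\text{UAV-EQ}_{r-1},\\
\text{UAV-ARB-EQ}_r&\prec\text{UAV-ARB-EQ}_{r-1}
\end{aligned}
$$

*holds if and only if $r(n)\le n-2$ for infinitely many $n$.*

## 6 Conclusions and open problems

Our results answer the question about general functions $r(n)$ that was left open in [4]. Every step up to level $n-2$ can raise the number of queries from linear to exponential in $n$. The last two steps raise it at most polynomially.

The separations also hold in the computational sense: the successful learner runs in polynomial time, while the lower bound allows unlimited computation and randomization. The upper bounds of Section 4 concern only the number of queries.

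Two problems remain open:

- Can $m$ in Theorem 3.1 be taken as $(1-o(1))n$ for all $r\le n-2$? Lemma 3.2 achieves this for $r=o(n)$.
- Do the three top levels coincide for polynomial-time learning, even when hypotheses cannot be evaluated efficiently on UAV instances? The proof of Theorem 4.2 uses such evaluations.
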